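\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Ms}{M^{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\wid}{wd}

\begin{document}

\title{On the Capacity Pre-Log of the Dirty Paper Channel with Fading Dirt Beyond the Strong Fading Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dirty paper channel with slowly fading dirt, a Gaussian interference known to the transmitter is scaled by one of $M$ nonnegative values, and only the receiver knows which one. Rini and Shamai showed that the capacity pre-log is $1/M$ under ``strong fading'', where successive interference powers differ by a factor exceeding the transmit power $P$. We study arbitrary spacing. From the concentration function of the log-fading we define an effective number $\Ms$ of fading values, and we prove that the pre-log is at most $1/\Ms$ for every fading set. For generic fading values, which include $a_j=\xi_jP^{\alpha_j/2}$ with any exponents and almost all coefficients, we prove that it is at least $1/(\Ms+4\sqrt{\Ms}+2)$, however large the fixed number $M$ is. The order $\sqrt{\Ms}$ of the correction is optimal. We find the exact pre-log for several generic classes. For sufficiently long geometric progressions of fading values above $\sqrt P$, with any ratio $\beta\ge2$, we find capacity to within a gap that depends only on $\log P/\log\beta$.
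\end{abstract}

\section{Introduction}

Costa's solution \cite{costa} of the Gaussian Gel'fand-Pinsker problem \cite{gp} shows that interference known to the transmitter costs no rate. The encoder must, however, know the gain with which the interference reaches the receiver. When this gain is only known to lie in a set of $M$ values, one codeword has to be pre-coded against $M$ scaled copies of the same sequence. The encoder can always serve the $M$ cases in turn, which gives the pre-log $1/M$. The question is how much better it can do.

This problem and its close relatives were studied in \cite{mitran,khisti,piantanida}. Rini and Shamai \cite{rs14,rs17} found the approximate capacity for $M=2$. For larger $M$ they showed that time-sharing is approximately optimal in the strong fading regime. Outside this regime, the pre-logs of the known bounds can differ by a factor of order $M$.

We show that the pre-log is governed by a number $\Ms\in[1,M]$ which measures how widely the fading values are spread in decibels and is computed by a finite linear program. Our main result, Th.~\ref{th:main}, states that for fixed $M$ and $P\to\infty$,
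\[
\frac{\frac12\log P}{\Ms+4\sqrt{\Ms}+2}-o(\log P)\ \le\ C\ \le\ \frac{\frac12\log P}{\Ms}+O(1).
\]
The outer bound holds for all fading values and the inner bound for generic ones. The ratio of the two pre-logs is at most $7$ and tends to one as $\Ms$ grows. We do not determine the exact pre-log of every generic set. It is not always $1/\Ms$, since a correction of order $\sqrt{\Ms}$ does occur. We obtain it exactly for generic values of one common order of magnitude, for generic values in strongly separated clusters, and for long geometric progressions. Among generic power laws that include the value zero, we show that time-sharing has the optimal pre-log only under strong fading.

Sec.~\ref{sec:model} gives the model and defines $\Ms$, and Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:bounds} derives bounds for any fading set. Sec.~\ref{sec:geo} treats geometric spacing and Sec.~\ref{sec:general} arbitrary spacing. Sec.~\ref{sec:conclusion} concludes. Two combinatorial proofs are in the appendix.

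\section{Channel Model}
\label{sec:model}

Let $\Acal=\{a_1,\ldots,a_M\}$ with $0\le a_1<\cdots<a_M$. The slow fading channel is equivalent to the compound channel
\begin{equation}
Y_j^N=X^N+a_jS^N+Z_j^N,\qquad j\in[1\ldots M],
\end{equation}
where $S^N$ and $Z_j^N$ are independent iid $\mathcal N(0,1)$ sequences. The input is a function of $S^N$ and of an independent uniform message $W$, and satisfies $\E\|X^N\|^2\le NP$. The capacity $C$ is the supremum of the rates at which all $M$ receivers can decode $W$ with vanishing error probability.

Logarithms are in base two and $P>1$. We write
\[
\rho=\sqrt P,\qquad L=\log\rho,\qquad t_j=\log_\rho a_j,
\]
with $t_1=-\infty$ if $a_1=0$. In asymptotic statements $M$ is fixed, $P\to\infty$, and $\Acal$ may depend on $P$. The pre-log is the limit of $C/L$. A \emph{run} is a set of consecutive indices, and $|J|$ is the length of an interval $J$.

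\begin{definition}{\bf Effective number of fading values.}
For $a\ge0$ and $y\in[0,1]$, define the \emph{window} $\Wcal(a,y)=[a,\max\{\rho,a\rho^y\})$. For a probability distribution $\pi$ on $\Acal$, let
\begin{equation}
Q_\pi(y)=\max_{a\ge0}\pi(\Wcal(a,y)),\qquad \frac1{\Ms}=\min_\pi\int_0^1Q_\pi(y)\,dy.
\end{equation}
\end{definition}

When all $a_j\ge\rho$, the function $Q_\pi$ is the L\'evy concentration function of $t_j$ under $\pi$. In general it is a nondecreasing, left-continuous step function on $(0,1]$, which jumps only at differences $t_i-t_j$.

\begin{rem}{\bf Comparison with strong fading.}
\label{rem:K}
Let $K$ be the largest size of a subset of $\Acal$ in which any two values $a<a'$ satisfy $a'\ge\max\{\rho,a\rho\}$. Then $K\le\Ms\le2K$.

Indeed, the uniform distribution on such a subset has $Q_\pi\le1/K$. Conversely, opening each new window at the smallest uncovered value covers $\Acal$ by at most $K$ windows $\Wcal(a,1)$. Each lies in $\Wcal(a,y)\cup\Wcal(a\rho^y,1-y)$, so $Q_\pi(y)+Q_\pi(1-y)\ge1/K$ for all $\pi$ and $y$.
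\end{rem}

\begin{definition}{\bf Generic fading values.}
For the positive values $a_i$, let $g_i=1/a_i-1/a_{i+1}$, with $1/a_{M+1}=0$. A family $\Acal(P)$ is \emph{generic} if every fixed nonzero integer polynomial $F$ satisfies
\begin{equation}
|F(g)|\ge P^{-o(1)}\max\{\phi(g):\ \phi\text{ is a monomial occurring in }F\}.
\label{eq:generic}
\end{equation}
\end{definition}

\begin{rem}{\bf Almost all power laws are generic.}
\label{rem:generic}
Suppose that $g_i/P^{s_i}\to c_i$, where the $s_i$ are arbitrary and the $c_i$ are algebraically independent. The terms of $F$ with the largest power of $P$ form a nonzero integer polynomial, which does not vanish at $c$. Hence \eqref{eq:generic} holds.

In particular, let the positive values be $a_j=\xi_j\rho^{\alpha_j}$, with any exponents and algebraically independent $\xi_j$. Almost all vectors $\xi$ have this property. Then $c_i=1/\xi_i-1/\xi_{i+1}$ if $\alpha_{i+1}=\alpha_i$, and $c_i=1/\xi_i$ otherwise, so the family is generic.
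\end{rem}

\section{Related Results}
\label{sec:related}

\noindent\underline{\bf Compound channels with state:}
the rate $\min_jI(U;Y_j)-I(U;S)$ is achievable for every law of $(U,X)$ given $S$ with $\E X^2\le P$; see \cite{mitran} and \cite[Th.~2.3]{piantanida}. We use this only with $U$ independent of $S$. Call $(R_1,\ldots,R_M)$ \emph{attainable} if such a law has $I(U;Y_j)\ge R_j$ for all $j$. Then $C\ge\min_jR_j$. Attainable vectors form a convex set, since $U$ can include a time-sharing variable.

\smallskip
\noindent\underline{\bf Slowly fading dirt:}
the best inner bound for general $M$ that we know of superposes a common Costa codeword and time-shared Costa codewords \cite[Lem.~4.1]{piantanida}. Its pre-log is $1/M$ whenever $a_M\ge\max\{\rho,2a_1\}$. For two distinct values $\xi_1\rho^\alpha$ and $\xi_2\rho^\alpha$ with $\alpha\ge0$, the capacity pre-log is $\max\{1-\alpha/2,1/2\}$ \cite{rs14,rs17}.

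\smallskip
\noindent\underline{\bf Strong fading:}
if $a_1=0$, $a_2^2>P+1$ and $a_{j+1}^2\ge(P+1)a_j^2$, the pre-log is $1/M$; see \cite{rs14} and \cite[Th.~IV.3]{rs17}. Applying this to a subset of $\Acal$, as proposed in \cite{rs14}, gives essentially the outer bound $1/K$ with $K$ as in Rem.~\ref{rem:K}.

\smallskip
\noindent\underline{\bf Structured coding:}
our inner bounds build on modulo pre-coding \cite{esz} and on decoding integer combinations \cite{nazer}. The boxes of monomials in Sec.~\ref{sec:general} come from interference alignment \cite{cj,motahari}. Alignment is known to defeat finitely many generic channel states in broadcast and wiretap channels \cite{gou,maddah,wiretap}, and explicit algebraic conditions for it appear in \cite{stotz}. The gains in those works do not scale with $P$. Here they occupy many scales, and the receivers compete for the signal levels of the input.

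\section{Bounds for Any Set of Fading Realizations}
\label{sec:bounds}

The outer bound records which levels of the state are described by each level of the input. The mass of $\mu_k$ at $x$ below represents the information that the $k$th band of $X$ carries about $S$ at precision $\rho^{-x}$.

\begin{lem}{\bf Decomposition over signal levels.}
\label{lem:levels}
Fix a code and a grid $0=y_0<\cdots<y_m=1$. There are measures $\mu_1,\ldots,\mu_m$ on $[-\infty,\infty)$, of total masses $y_k-y_{k-1}$, whose sum has density at most one on $\mathbb R$ and which have the following property. With
\[
u_k(t)=\mu_k([-\infty,t-y_{k-1}]),\qquad w_k(t)=\sum_{i\ge k}\mu_i((t-y_k,t-y_{k-1}]),
\]
every receiver satisfies
\begin{equation}
\frac1NI(W;Y_j^N)\le\frac m2+2+L\sum_{k=1}^m
\begin{cases}
\min\{u_k(t_j),w_k(t_j)\}& a_j\ge\rho,\\
u_k(t_j)& a_j<\rho.
\end{cases}
\label{eq:levels}
\end{equation}
\end{lem}

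\begin{IEEEproof}
We drop the superscript $N$. We use two facts about a white Gaussian vector $G$ that is independent of all other variables.
\begin{itemize}
\item[(i)] The difference $h(V+G|T)-h(V|T)=I(G;V+G|T)$ can only grow when variables are added to $T$.
\item[(ii)] The entropy $h(V+G|T)$ is nondecreasing in the variance of $G$. It grows by at most $N/2$ when the variance doubles, because $I(V;V+G|T)$ is nonincreasing.
\end{itemize}

\emph{The measures.} Using two independent $N$-dimensional Brownian motions, let $X(y)$ be $X$ plus noise of variance $P^y/2$, and let $S(x)$ be $S$ plus noise of variance $P^{-x}/2$. The function $x\mapsto I(X(y_k);S(x)|W)/(NL)$ is nondecreasing and $1$-Lipschitz. Its increments define a measure $\nu_k$ on $\mathbb R$ of density at most one. The power constraint gives $L\nu_m(\mathbb R)\le\frac12\log3$.

Put $\mu_k=\nu_{k-1}-\nu_k$ on $\mathbb R$, and abbreviate $y=y_{k-1}$, $y'=y_k$. For $x<x'$, the chain rule and data processing give
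\begin{align}
NL\,\mu_k((x,x'])&=I(X(y);S(x')|X(y'),S(x),W)\nonumber\\
&\le I(X(y);X|X(y'),S(x),W)\nonumber\\
&=NL(y'-y)-\big[h(X(y')|S(x),W)-h(X(y)|S(x),W)\big].\nonumber
\end{align}
Thus $\mu_k$ is nonnegative, with mass at most $y'-y$. Add an atom at $-\infty$ to make the mass equal to $y'-y$. Letting $x'\to\infty$ gives
\begin{equation}
h(X(y')|S(x),W)-h(X(y)|S(x),W)\le NL\,\mu_k([-\infty,x]).
\label{eq:mu}
\end{equation}

\emph{The receivers.} Fix $a=a_j>0$ and $t=t_j$. Let $Y(y)=X(y)+aS(t-y)$, which is $X+aS$ plus noise of variance $P^y$. Then $Y(0)$ is a copy of the channel output, $h(Y(y))$ is nondecreasing, and $I(W;Y(1))\le I(W;Y(1)|S)\le N/2$. Therefore
\begin{equation}
I(W;Y_j)\le\frac N2+\sum_{k=1}^m\Delta_k,\qquad \Delta_k=h(Y(y_k)|W)-h(Y(y_{k-1})|W).
\label{eq:telescope}
\end{equation}
In $\Delta_k$ we may replace $Y(y')$ by $Y(y)+G$, where $G$ has variance $P^{y'}-P^y$. Conditioning on $S(t-y)$ by (i), and then using (ii) and \eqref{eq:mu}, gives
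\begin{equation}
\Delta_k\le NL\,u_k(t)+N/2.
\label{eq:u}
\end{equation}
Conditioning on $X(y)$ instead gives
\begin{align}
\Delta_k&\le h(S(t-y')|X(y),W)-h(S(t-y)|X(y),W)+N/2\nonumber\\
&=NL\,w_k(t)+NL\,\nu_m((t-y',t-y])+\frac N2\log\frac{2+P^{y'-t}}{2+P^{y-t}}+\frac N2.
\label{eq:w}
\end{align}
The two middle terms of \eqref{eq:w} are nonnegative. For $t\ge1$, their sums over $k$ are at most $\frac N2\log3$ and $\frac N2\log\frac32$. Since $\frac12\log(2\cdot3\cdot\frac32)<2$, inserting \eqref{eq:u} or \eqref{eq:w} in each term of \eqref{eq:telescope} proves \eqref{eq:levels}.

If $a=0$, let $Y(y)$ be $X(y)$ plus independent noise of variance $P^y/2$. Condition on this noise and on $S(x)$, and let $x\to-\infty$. This again gives \eqref{eq:u}.
\end{IEEEproof}

\begin{thm}{\bf Outer bound for any fading values.}
\label{th:outer}
For every $\Acal$, every $\pi$ and every grid,
\begin{equation}
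C\le L\sum_{k=1}^m(y_k-y_{k-1})Q_\pi(y_k)+\frac m2+2.
\label{eq:outer}
\end{equation}
In particular, $C\le L/\Ms+\min\{M^2/4,\sqrt{\log P}\}+3$.
\end{thm}

\begin{IEEEproof}
We have $\sum_kw_k(t)=\sum_k\mu_k((t-y_k,t])$ and $u_k(t)\le\mu_k([-\infty,t])$. In both cases of \eqref{eq:levels}, the sum is therefore at most
\[
\sum_k\mu_k(\{x:a_j\in\Wcal(\rho^x,y_k)\}).
\]
Averaging over $\pi$ and applying Fano's inequality gives \eqref{eq:outer}. If the interior grid points are the differences $t_i-t_j\in(0,1)$, then $m\le\binom M2+1$ and the sum in \eqref{eq:outer} equals $\int_0^1Q_\pi$. On a uniform grid the sum exceeds the integral by at most $1/m$, and we take $m=\lceil\sqrt{2L}\rceil$.
\end{IEEEproof}

For the inner bounds, the encoder controls many linear forms $\lambda_iX+\ell_iS$ modulo one at the same time.

\begin{lem}{\bf Simultaneous modulo pre-coding.}
\label{lem:precode}
Take finitely many real pairs $(\lambda_i,\ell_i)$, called \emph{forms}, and positive integers $H_i$. Suppose that
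\begin{equation}
|\bz\cdot\lambda|\ge1/\rho\quad\text{for all nonzero integer vectors $\bz$ with $|z_i|<H_i$.}
\label{eq:sep}
\end{equation}
For each $j$, let $\mathcal Z_j$ be a linearly independent set of integer vectors. Then the rates $R_j=\sum_{\bz\in\mathcal Z_j}\frac12\log\frac1{2\pi e\sigma_j^2(\bz)}$ are attainable, where
\begin{equation}
\sigma_j^2(\bz)=\min_{\theta\in\mathbb R}\Big\{P(\bz\cdot\lambda-\theta)^2+(\bz\cdot\ell-\theta a_j)^2+\theta^2\Big\}+\sum_i\frac{z_i^2}{H_i^2}.
\label{eq:sigma}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\psi(s)=\sqrt2\cos(\pi s)$ on $[-\frac12,\frac12]$ and zero elsewhere, and let $V$ have density $|\hat\psi|^2$. Then $V$ has mean zero and variance $1/4$, and $\varphi(s)=\E e^{2\pi\mathrm isV}$ vanishes for $|s|\ge1$. Take copies $V_0,V_1,\ldots$ of $V$, independent of each other and of $S$, and set
\[
X=\rho V_0,\qquad U_i=\lambda_iX+\ell_iS+V_i/H_i\bmod1.
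\]
By \eqref{eq:sep}, every nonzero integer vector $\bz$ satisfies
\[
\big|\E[e^{2\pi\mathrm i\bz\cdot U}|S]\big|=\Big|\varphi(\rho\,\bz\cdot\lambda)\prod_i\varphi(z_i/H_i)\Big|=0.
\]
Hence $U$ is uniform on the torus and independent of $S$. By linear independence, the variables $T_\bz=\bz\cdot U\bmod1$, $\bz\in\mathcal Z_j$, are independent and uniform. It follows that
\[
I(U;Y_j)\ge-\sum_{\bz\in\mathcal Z_j}h(T_\bz-\theta_\bz Y_j\bmod1).
\]
With the minimizing $\theta_\bz$ of \eqref{eq:sigma}, each variable on the right is the reduction modulo one of a real variable of variance at most $\sigma_j^2(\bz)$. This reduction does not increase differential entropy, so the Gaussian entropy bound completes the proof.
\end{IEEEproof}

\section{Channel with Geometrically Spaced Fading Realizations}
\label{sec:geo}

The basic example of strong fading is a geometric progression with ratio at least $\rho$. We now allow smaller ratios. No genericity is needed in this section.

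\begin{lem}{\bf Scheduling of runs.}
\label{lem:schedule}
Let $1\le n'\le n$ and $M\ge5n^4$. There are random runs $I_k=\{r_k-k+1,\ldots,r_k\}\subset[1\ldots M]$, $k\in[1\ldots n']$, such that $\min I_{k+1}\ge r_k+n$ always, and every index lies in their union with probability $n'(n'+1)/(2M)$.
\end{lem}

\begin{IEEEproof}
See App.~\ref{app:schedule}.
\end{IEEEproof}

\begin{thm}{\bf Approximate capacity for geometric spacing.}
\label{th:geo}
Let $a_1=0$ and $a_j=a_2\beta^{j-2}$ for $j\ge2$, with $a_2\ge\rho$ and real $\beta\ge2$. Let $n=\lceil L/\log\beta\rceil$. If $M\ge5n^4$, then
\begin{equation}
-2\ \le\ C-\frac1{2M}\sum_{k=0}^{n-1}\log\frac P{\beta^{2k}}\ \le\ \frac n2+2.
\label{eq:geo}
\end{equation}
\end{thm}

\begin{IEEEproof}
For the outer bound, use \eqref{eq:outer} with uniform $\pi$, $m=n$ and $y_k=\min\{1,k\log\beta/L\}$. Then $Q_\pi(y_k)\le k/M$, which gives the claim.

For the inner bound, put $b=\beta-1$, $\kappa=L-(n-1)\log\beta$ and $\kappa'=\min\{\kappa,\log b\}$. We use two ladders of coefficients:
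\begin{align*}
\lambda_k^A&=2^{-\kappa'}b^{1-k},& k&\in[1\ldots n],& H^A&=\lfloor2^{\kappa'}\rfloor,\\
\lambda_k^B&=b^{-k},& k&\in[1\ldots n-1],& H^B&=\lfloor b2^{-\kappa'}\rfloor.
\end{align*}
In the order $\lambda_1^A,\lambda_1^B,\lambda_2^A,\ldots,\lambda_n^A$, each coefficient $\lambda$ after the first, with its integer $H$ and its predecessor $\lambda'$, satisfies $(H-1)\lambda\le\lambda'-\lambda$. By telescoping, every combination in \eqref{eq:sep} has magnitude at least $\lambda_n^A\ge1/\rho$.

For each ladder, draw runs from Lem.~\ref{lem:schedule} and use the forms $(\lambda_k,\lambda_ka_{r_k})$. Consider one ladder and a receiver $j=r_k-p\in I_k$. This receiver takes the vector $\bz$ with entries $z_{k-i}=\binom pi$, $0\le i\le p$. By the binomial theorem,
\[
\Lambda:=\bz\cdot\lambda=\lambda_k(1+b)^p=\lambda_k\beta^p,\qquad \Lambda\le2^p\lambda_1\le2^p/H.
\]
Moreover, $\bz\cdot\ell=\Lambda a_j+\ell'$, where $\ell'$ comes from the earlier runs. Their fading values are at most $a_j/\beta^n\le a_j/\rho$, so $0\le\ell'\le\Lambda a_j/\rho$. Choose $\theta=\Lambda+\ell'/a_j$, or $\theta=\Lambda$ if $p=0$. Then
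\[
\sigma_j^2(\bz)\le\Lambda^2+4\Lambda^2+4^p/H^2\le6\cdot4^p/H^2,
\]
and $\bz$ contributes at least $\log H-n-3$ bits.

Vectors from different ladders are linearly independent. Also $\log H^A\ge\kappa-2$ and $\log H^B\ge\log\beta-\kappa-2$. Time-sharing over the runs thus gives each receiver at least
\[
\frac{n(n+1)}{2M}\kappa+\frac{n(n-1)}{2M}(\log\beta-\kappa)-\frac{n^2(n+5)}M.
\]
The first two terms add up to the expression subtracted from $C$ in \eqref{eq:geo}, and $n^2(n+5)/M<2$.
\end{IEEEproof}

For $\beta=\rho^{1/n}$ and $M\ge5n^4$, the pre-log is exactly $(n+1)/(2M)$. Time-sharing gives $1/M$, while the outer bound from a strongly fading subset is about $n/M$.

\section{Channel with Arbitrarily Spaced Fading Realizations}
\label{sec:general}

The general scheme divides the receivers into blocks and pre-codes against the largest fading value in each block. The other members of a block see a mismatch which involves only $X$. All of these mismatches, over all blocks, are aligned in one family of forms, so they are paid for only once.

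\begin{thm}{\bf Inner bound for generic fading values.}
\label{th:inner}
Let $\Acal$ be generic. Take a random partition of the indices of the positive values into runs $B$, called blocks, and an interval $J_B\subset[0,1]$ for each block, with at most $2^M$ outcomes in all. Assume that the top index $r$ of each block satisfies $r=M$ or $a_{r+1}>2a_r$, and write $t_B=t_r$. Let $c>0$ satisfy
\begin{equation}
c\Big(1-y+\E\sum_B|J_B\cap[y,1]|\Big)\le1-y\qquad\text{for all }y\in[0,1].
\label{eq:load}
\end{equation}
All these choices may depend on $P$. Then the rates $d_jL-o(L)$ are attainable, where
\begin{equation}
d_j=c\Big(f_j+\E\big|J_{B(j)}\cap[t_{B(j)}-t_j,1]\big|\Big),\qquad f_j=\min\{1,(1-t_j)^+\},
\label{eq:dj}
\end{equation}
and $B(j)$ is the block of $j$. If $a_1=0$, then $d_1=c$.
\end{thm}

\begin{IEEEproof}
Fix $\epsilon>0$ and large integers $D,H$, all independent of $P$. Put $\Gamma=L/\log(2H)$. Call $-\log_\rho\lambda$ the \emph{depth} of $\lambda>0$, and also of a form $(\lambda,\ell)$. Note that \eqref{eq:load} implies $c\le1$.

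\emph{Construction.} Consider an outcome $s$, of probability $p_s>0$. Let $\mathcal U_s$ be the set of monomials, with all exponents in $[0\ldots D]$, in those $g_i$ for which $i$ is not the top of a block. Let $\mathcal V_s$ be the subset with all exponents below $D$. We take $D$ so large that $\#\mathcal V_s\ge(1-\epsilon)\#\mathcal U_s$.

Put $\delta_s=\#\mathcal U_s/(cp_s\Gamma)$. For each $q\in\mathbb Z$, with $\omega=\rho^{q\delta_s}$, include the following forms.
\begin{itemize}
\item Type I: $(\omega\phi,0)$ for $\phi\in\mathcal U_s$, if its depth is in $[0,1-\epsilon]$.
\item Type II: $(\omega\phi/a_r,\omega\phi)$ for $\phi\in\mathcal V_s$ and each block $B$ with top $r$, if its depth is in $J_B-\epsilon$.
\end{itemize}
The forms of all outcomes are used simultaneously, with $H_i=H$. Finally, multiply all forms having the same $(s,q)$ by a number $\zeta_{s,q}$. These numbers are independent and uniform on $[1,2]$. Depths always refer to the forms before this multiplication.

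For fixed $s$, $\phi$ and $r$, the number of $q$ that give a depth in an interval $J$ differs from $|J|/\delta_s$ by at most one. Applying \eqref{eq:load} at $y+\epsilon$, we obtain
\begin{equation}
\#\{\text{forms of depth at least }y\}\le\Gamma(1-\epsilon-y)+O(1),\qquad-\epsilon\le y\le1-\epsilon.
\label{eq:count}
\end{equation}

\emph{Separation.} Let $\bz\ne0$ have entries of magnitude below $H$. Let $y$ be the least depth in its support, attained by a form with index $(s,q)$. Since $1/a_r=g_r+\cdots+g_M$, the forms with this index contribute $\zeta_{s,q}\omega F(g)$ to $\bz\cdot\lambda$. Here $F$ belongs to a finite set of integer polynomials that depends only on $M,D,H$.

Call $\phi$ the leading monomial of a Type I form, and $\phi g_r$ that of a Type II form. For fixed $(s,q)$ these monomials are distinct. The assumption on the blocks gives $g_r>1/(2a_r)>g_i$ for $i>r$. So a leading monomial accounts for at least half of the first coefficient of its form, and is strictly larger in value than the other monomials there.

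Among the forms of index $(s,q)$ in the support of $\bz$, a leading monomial of largest value therefore cannot cancel in $F$. By \eqref{eq:generic}, $|\omega F(g)|\ge\rho^{-y-o(1)}$. Conditioning on the other multipliers gives
\[
\Pr\big[|\bz\cdot\lambda|<1/\rho\big]\le\rho^{y-1+o(1)}.
\]
By \eqref{eq:count}, there are $O(\rho^{1-\epsilon-y})$ vectors with least depth $y$, and $y$ takes $O(L)$ values. Hence \eqref{eq:sep} fails with probability at most $\rho^{-\epsilon+o(1)}$. For large $P$ we fix multipliers for which it holds.

\emph{Decoding.} Let receiver $j$ belong to the block $B$, with top $r$, in outcome $s$. Take a Type II form of this block with depth at least $t_B-t_j+\epsilon$. Then $\omega\phi/a_j\le\rho^{-\epsilon}$, and
\begin{equation}
\frac{\omega\phi}{a_j}(1,a_j)=\Big(\frac{\omega\phi}{a_r},\omega\phi\Big)+\sum_{i=j}^{r-1}(\omega\phi g_i,0),\qquad\phi g_i\in\mathcal U_s.
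\label{eq:align}
\end{equation}
The receiver ignores this form if a term of the sum has depth in $(1-\epsilon,1+\epsilon)$. Otherwise each term of the sum is a Type I form or has size at most $\rho^{-1-\epsilon}$. Let $\bz$ be the indicator vector of the forms on the right of \eqref{eq:align}. With $\theta=\zeta_{s,q}\omega\phi/a_j$ we get $\sigma_j^2(\bz)\le M/H^2+o(1)$.

The receiver also uses the unit vector of each Type I form of depth at least $t_j^++\epsilon$. Taking $\theta=\zeta_{s,q}\omega\phi$ gives $\sigma_j^2\le1/H^2+o(1)$. A receiver with $a_j=0$ uses only these vectors.

All the chosen vectors are linearly independent, because each vector of the first kind has its own Type II coordinate. Counting values of $q$ as before, their number is at least
\[
\Gamma(1-\epsilon)\big(d_j-(2M+4)\epsilon\big)-O(1).
\]
For large $P$, each contributes at least $\log H-\frac12\log(4\pi eM)$ bits in Lem.~\ref{lem:precode}. Since $H$ is arbitrarily large and $\epsilon$ arbitrarily small, the theorem follows.
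\end{IEEEproof}

To compare the two bounds, we obtain the partition from the dual of the linear program that defines $\Ms$.

\begin{thm}{\bf Approximate pre-log for generic fading values.}
\label{th:main}
For every fixed $M$ and every generic family,
\begin{equation}
\frac L{\Ms+4\sqrt{\Ms}+2}-o(L)\ \le\ C\ \le\ \frac L{\Ms}+O(1).
\end{equation}
\end{thm}

\begin{IEEEproof}
The outer bound is Th.~\ref{th:outer}. For a run $B$, let $\wid(B)$ be the diameter of the set $\{\max\{t_j,1\}:j\in B\}$.

\emph{A fractional cover.} Take the grid whose interior points are the differences $t_i-t_j\in(0,1)$. Then
\[
\frac1{\Ms}=\min_\pi\max_{B_1,\ldots,B_m}\sum_k(y_k-y_{k-1})\pi(B_k),
\]
where $B_k$ ranges over the runs whose values fit in a window $\Wcal(a,y_k)$. Such a run fits in a window for every $y>y_{k-1}$, so $\wid(B_k)\le y_{k-1}$. By the minimax theorem, there are random $B_k$ for which the weights
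\[
x_B=\Ms\sum_k(y_k-y_{k-1})\Pr[B_k=B]
\]
satisfy $\sum_{B\ni j}x_B\ge1$ for all $j$. They also satisfy $\sum_{B:\wid(B)\ge y}x_B\le\Ms(1-y)$ for $y\in[0,1]$.

\emph{A random partition.} The incidence matrix of indices and runs is totally unimodular \cite[Ch.~19]{schrijver}. Hence $x$ dominates a convex combination of covers by runs. Shrinking or deleting runs turns each cover into a partition. We thus have a random partition with at most $\Ms(1-y)$ blocks of width at least $y$, in expectation.

Put $\eta=1/(2+2\sqrt{\Ms})$. Over all outcomes, mark blocks in order of decreasing width, randomizing at the threshold. Stop when the expected number marked is $\eta\Ms$ or none is left. Split each marked block into at most two runs of width at most $1/2$. The expected number $G(y)$ of blocks of width at least $y$ now satisfies
\begin{equation}
G(y)\le\Ms(1-\eta-y)^++2\eta\Ms\,\mathbf 1\{y\le1/2\}.
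\label{eq:G}
\end{equation}
In particular, $J_B=[\wid(B),\wid(B)+\eta]$ lies in $[0,1]$. By \eqref{eq:G},
\[
\E\sum_B|J_B\cap[y,1]|\le\eta\,G(y-\eta)\le\eta\Ms\frac{1+2\eta}{1-2\eta}(1-y).
\]
So \eqref{eq:load} holds with $1/c=1+\eta\Ms(1+2\eta)/(1-2\eta)$.

\emph{The rate.} Remove the value zero, if present. Move the top of each block up to the first index $r$ with $r=M$ or $a_{r+1}>2a_r$, and delete the blocks that become empty. A block $B'$ obtained from $B$ keeps the interval $J_B$, so \eqref{eq:load} still holds. Its top value has grown by a factor of at most $2^M$. For $j\in B'$, therefore,
\[
t_{B'}-t_j\le\wid(B)+(1-t_j)^++M/L.
\]
Now \eqref{eq:dj} gives $d_j\ge c(\eta-M/L)$ for every receiver, and
\[
\frac1{c\eta}=\frac1\eta+\Ms\frac{1+2\eta}{1-2\eta}=\Ms+4\sqrt{\Ms}+2.
\]
\end{IEEEproof}

The square root balances the cost $1/\eta$ of the Type I forms against the cost, of order $\eta\Ms$, of lengthening the windows. The next result shows that no scheme avoids a loss of this order in general.

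\begin{thm}{\bf The order of the correction is optimal.}
\label{th:sharp}
For every even square $K\ge16$ there are $M$ and exponents $\alpha_j$ such that, for all fixed $\xi_j\ge1$, the values $a_j=\xi_j\rho^{\alpha_j}$ satisfy $\Ms\to K$ and
\[
\limsup_{P\to\infty}\frac CL\le\frac1{K+\sqrt K/36}.
\]
\end{thm}

\begin{IEEEproof}
See App.~\ref{app:sharp}.
\end{IEEEproof}

For several classes the pre-log can be found exactly.

\begin{cor}{\bf Exact pre-logs.}
\label{cor:exact}
Let $M\ge2$, and let the positive fading values be $a_j=\xi_j\rho^{\alpha_j}$ with algebraically independent $\xi_j\ge1$.
\begin{itemize}
\item[(a)] If all $M$ values are positive and have the same exponent $\alpha\ge0$, the pre-log is $\max\{1-\alpha/2,1/2\}$.
\item[(b)] Let $a_1=0$. If the exponents take $K$ distinct values, all at least one and pairwise at least one apart, the pre-log is $1/(K+1)$.
\item[(c)] Let $a_1=0$. If $\alpha_2\ge1$ and $\alpha_{j+1}\ge\alpha_j+1$ for all $2\le j<M$, the pre-log is $1/M$. Otherwise $\liminf C/L>1/M$.
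\end{itemize}
\end{cor}

\begin{IEEEproof}
For (a), apply Th.~\ref{th:inner} with one block, $J_B=[0,1]$ and $c=1/2$. The two-value result in Sec.~\ref{sec:related} is the converse.

For (b), use one block for each exponent, $J_B=[0,1]$ and $c=1/(K+1)$. For the converse, apply Th.~\ref{th:outer} with $\pi$ uniform on zero and one value from each block. Then $Q_\pi(y)=1/(K+1)$ for $0<y\le1-o(1)$.

The first claim of (c) is the strong fading result, and is a case of (b). If $\alpha_2<1$, treating the state as noise gives receivers $1$ and $2$ pre-logs whose sum exceeds one. If $\gamma=\alpha_{j+1}-\alpha_j<1$, apply Th.~\ref{th:inner} to $\{0,a_j,a_{j+1}\}$ with the choices made in (a). The three pre-logs are at least $1/2$, $(1-\gamma)/2$ and $1/2$, and again their sum exceeds one. In either case, use this scheme for a fraction $1/M$ of the time. In the remaining time, pre-code for single receivers so as to equalize the rates.
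\end{IEEEproof}

Finally, Th.~\ref{th:main} shows that for generic values it is the dynamic range of the fading that limits pre-coding. If $a_M\le\rho^\alpha$ with $\alpha\ge1$, Rem.~\ref{rem:K} gives $\Ms\le2\alpha+2$ for every $M$. Exponents filling $[1,\alpha)$ with step $1/n$ give, under the uniform distribution, $\Ms\ge2(\alpha-1)n/(n+1)-o(1)$. As $\alpha\to\infty$, the worst pre-log over generic families of all sizes is therefore $(1+o(1))/(2\alpha)$. This is half of the value for strong fading over the same range.

\section{Conclusion}
\label{sec:conclusion}

For generic fading values with arbitrary spacing, the reciprocal of the capacity pre-log lies between $\Ms$ and $\Ms+4\sqrt{\Ms}+2$, and the order of this correction is optimal. For long geometric progressions, capacity is determined to within a gap that depends only on $\log P/\log\beta$. The exact pre-log of a general generic family remains open. So does the pre-log of general non-generic families, to which the outer bound applies but Th.~\ref{th:inner} does not.

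\begin{thebibliography}{16}

\bibitem{costa}
M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp.~439--441, 1983.

\bibitem{gp}
S.~Gel'fand and M.~Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

\bibitem{mitran}
P.~Mitran, N.~Devroye, and V.~Tarokh, ``On compound channels with side information at the transmitter,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1745--1755, 2006.

\bibitem{khisti}
A.~Khisti, U.~Erez, A.~Lapidoth, and G.~Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, pp.~1814--1827, 2007.

\bibitem{piantanida}
P.~Piantanida and S.~Shamai, ``On the capacity of compound state-dependent channels with states known at the transmitter,'' arXiv:1004.4917, 2010.

\bibitem{rs14}
S.~Rini and S.~Shamai, ``On capacity of the dirty paper channel with fading dirt in the strong fading regime,'' arXiv:1405.2221, 2014.

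\bibitem{rs17}
S.~Rini and S.~Shamai, ``On the capacity of the carbon copy onto dirty paper channel,'' arXiv:1707.02398, 2017.

\bibitem{esz}
U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, pp.~3820--3833, 2005.

\bibitem{nazer}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~6463--6486, 2011.

\bibitem{cj}
V.~Cadambe and S.~Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3425--3441, 2008.

\bibitem{motahari}
A.~Motahari, S.~Oveis Gharan, M.~Maddah-Ali, and A.~Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282, 2009.

\bibitem{gou}
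T.~Gou, S.~Jafar, and C.~Wang, ``On the degrees of freedom of finite state compound wireless networks,'' arXiv:0909.4177, 2009.

\bibitem{maddah}
M.~Maddah-Ali, ``On the degrees of freedom of the compound MIMO broadcast channels with finite states,'' arXiv:0909.5006, 2009.

\bibitem{wiretap}
A.~Khisti, ``Interference alignment for the multi-antenna compound wiretap channel,'' arXiv:1002.4548, 2010.

\bibitem{stotz}
D.~Stotz and H.~B\"olcskei, ``Explicit and almost sure conditions for $K/2$ degrees of freedom,'' arXiv:1404.7374, 2014.

\bibitem{schrijver}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\appendices

\section{Proof of Lem.~\ref{lem:schedule}}
\label{app:schedule}

Put $T=n'(n'+1)/2$ and $\tau=M/T$. Since $T\le n^2$, we have $\tau\ge5n^2\ge2T+3n$. Let $\tau'\in\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ be random with mean $\tau$. Tile $[1\ldots M]$ from the left with $M-\tau'(T-1)$ singletons, followed by $\tau'$ runs of each length $2,\ldots,n'$ in turn.

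The expected number of tiles of each length is $\tau$. We can therefore define the law of $I_k$, on runs $I$ of length $k$, by
\[
\Pr[I_k=I]=\Pr[I\text{ is a tile}]/\tau.
\]
Every $j$ lies in exactly one tile, so $\sum_k\Pr[j\in I_k]=1/\tau=T/M$.

It remains to couple these laws. Let $p_k=\tau k(k+1)/2$. The tiles of length $k$ lie in $(p_{k-1}-T,p_k+T]$. Hence
\[
\Pr[r_k\le p]\le\frac{(p-p_{k-1}+T)^+}{k\tau},\qquad
\Pr[r_k\ge p]\le\frac{(p_k+T+k-p)^+}{k\tau}.
\]
Draw one uniform $v\in(0,1)$ and let each $r_k$ be the $v$-quantile of its law. Then
\[
p_{k-1}+k\tau v-T\le r_k\le p_{k-1}+k\tau v+T+k.
\]
It follows that $\min I_{k+1}-r_k=r_{k+1}-k-r_k\ge\tau-2T-2n\ge n$. In particular the runs are disjoint, so $j$ lies in their union with probability $T/M$.

\section{Proof of Th.~\ref{th:sharp}}
\label{app:sharp}

\emph{The fading set.} The numbers $K\alpha_j$ are integers, arranged in $K$ groups. For $b\in[1\ldots K]$, put $s_b=K+3K(K-b)$. Group $b$ has the \emph{ends} $s_b$ and $s_b+b-1$, which coincide when $b=1$. If $b>3K/4$, it also has the \emph{inner point} $s_b+b-1-K/2$. Wider groups thus lie further to the left.

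Rem.~\ref{rem:K}, applied to the points $s_b$, gives $\Ms\ge K$ for large $P$. Group $b$ fits in a window for $y>(b-1)/K+o(1)$. So $\int_0^1Q_\pi\ge1/K-o(1)$ for all $\pi$, and $\Ms\to K$.

\emph{Segments.} Apply Lem.~\ref{lem:levels} with $y_k=k/K$. By the density bound, replacing $t_j$ by $\alpha_j$ changes $u_k$ and $w_k$ by $O(1/L)$. Give the integer segment $\{i,\ldots,i+k-1\}$ the mass $K\mu_k(((i-1)/K,i/K])$. Treat the atom at $-\infty$ in the same way, as a segment with left end $-\infty$ that meets no group. The segments of each length $k\in[1\ldots K]$ then have total mass one.

For a point $p=K\alpha_j$, the two quantities in the lemma have the following meaning.
\begin{itemize}
\item $Ku_k(\alpha_j)$ is the mass of the segments of length $k$ with left end at most $p-k+1$.
\item $Kw_k(\alpha_j)$ is the mass of the segments that contain $p$ and have left end $p-k+1$.
\end{itemize}
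Let $R=K\min_j\sum_k\min\{u_k(\alpha_j),w_k(\alpha_j)\}$. By \eqref{eq:levels} and Fano's inequality, it suffices to prove that $R\le36\sqrt K(1-R)$.

\emph{The ends.} Give each end of group $b$ the weight $(2K+b)/2$, counting the single point twice when $b=1$. Define the \emph{slack} of a segment of length $k$ as $2K+k$ minus the weight it contains. A segment meets at most one group. Its slack is $k-b\ge0$ if it contains both ends of some group $b$, and at least $K/2$ otherwise.

Each end is contained in segments of total mass at least $R$. So the total slack $\Sigma$, weighted by mass, satisfies
\begin{equation}
0\le\Sigma\le(1-R)\sum_{k=1}^K(2K+k)\le3K^2(1-R).
\label{eq:slack}
\end{equation}

\emph{The inner points.} At the inner point of group $b$, bound the minimum by $u_k$ when $b-K/2\le k<b-K/2+\sqrt K$, and by $w_k$ otherwise.

A segment counted through $u_k$ has length below $3K/4$ and left end at most $s_b$. It can only meet groups $b'\ge b>3K/4$, and is too short to contain both ends of any of them. Its slack is thus at least $K/2$. It is counted for at most $\sqrt K$ values of $b$.

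A segment counted through $w_k$ contains the inner point and has its left end outside $(s_b-\sqrt K,s_b]$. It either misses an end of group $b$ or has length at least $b+\sqrt K$. Its slack is thus at least $\sqrt K$. It is counted for only one $b$.

Summing over the $K/4$ inner points and using \eqref{eq:slack},
\[
\frac{RK}4\le\frac{\sqrt K\,\Sigma}{K/2}+\frac\Sigma{\sqrt K}\le9K^{3/2}(1-R),
\]
which is the required inequality.

\end{document}
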